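\documentclass[oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A short proof of the moment formulae\\ for mosaic random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulae of Schwab, Schlather, and Potthoff for
the mean and the mixed moment of their general mosaic random field. It works
under their assumption on the overlaps of the index sets, whenever the two
sides of the formulae are defined. The value of the field at a point is written
as a sum of i.i.d.\ variables over one random finite set, and the formulae are
read off from the sizes of two such sets and of their intersection. No cell
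probability is computed and no subsets are enumerated. The same representation
gives the correlation functions of the four standard submodels, two of which
require a finite variance for the number of random sets.
\end{abstract}

\begin{center}
\begin{minipage}{0.85\textwidth}
\small
\emph{Keywords:} Random Field; Random Mosaic; Covariance Function; Random Sum

\smallskip
\emph{2020 MSC:} Primary 60G60; Secondary 60D05
\end{minipage}
\end{center}

\section{Introduction}

A \emph{mosaic random field} on a space $M$ arises from two independent sources
of randomness. The first cuts $M$ into \emph{cells}, and the second supplies
the random variables from which the value on each cell is formed.

In the simplest case, such as the field attached to a Poisson hyperplane
tessellation, every cell receives a variable of its own. In the random token
model and in the dead leaves model the variables belong to random sets instead.
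A point then receives the sum of the variables of all sets covering it, or the
variable of the last such set, respectively (e.g., \cite{Lan02}).

Schwab, Schlather, and Potthoff \cite{SSP17} found a common generalization of
these models, in which the number of random sets has an arbitrary distribution.
Their main result \cite[Theorem~1]{SSP17} expresses the mean and the mixed
moment of the field through a multinomial vector. Their proof, the only one we
know of, expands the mean over all cells and the mixed moment over all pairs of
cells. It computes the probability of each term, evaluates a double sum of
moments by cases, and regroups the terms with binomial and multinomial
coefficients.

For related models, conditioning on the geometry is a familiar tool. Gousseau
and Roueff \cite[Lemma~2]{GR03} use it for independently colored tessellations,
and Page and Quintana \cite{PQ16} for random spatial partitions. The moments of
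a sum with a random number of terms are given by the classical identities of
Wald \cite{Wald45} and of Blackwell and Girshick \cite{BG46}. It is equally
well known that summing independent noise over two fixed sets produces a
covariance proportional to their overlap (e.g., \cite[Section~2.3]{Opitz17}).
Classifying independent random sets by which of two given points they contain
is standard in coverage problems; see \cite[Section~2.5]{MX26} for a recent
account.

The present note combines these ideas, and uses none of the cited results in
its proofs. The observation that makes this possible is that the general field
at a point $x$ is a sum of i.i.d.\ variables over a single random product set
$S_x\subset\N^2$. Its first two moments therefore involve only the three
numbers $|S_x|$, $|S_y|$, and $|S_x\cap S_y|$. The multinomial vector can be
defined on the same probability space, and the overlap assumption of
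\cite{SSP17} then gives these numbers realization by realization. The expansion
over cells, the cell probabilities, and the regrouping all become unnecessary.
Section~\ref{sec:model} contains the theorem and its proof. Section~\ref{sec:sub},
which is not needed for the theorem, recovers the correlation functions of
\cite[Corollary~1]{SSP17} in the same way.

\section{The Model and its Moments}\label{sec:model}

The setting is that of \cite{SSP17}. The space $M$ is locally compact,
Hausdorff, and second countable. Three independent objects are given: an
$\N_0$-valued random variable $N$ with $P(N>0)>0$, a sequence $(B_i,i\in\N)$ of
independent copies of a random closed set $B\subseteq M$, and an array
$(U_s,s\in\N^2)$ of independent copies of a real random variable $U$ with
finite variance.

For $n\in\N_0$ write $\mathcal{P}_n$ for the collection of subsets of
$\{1,\dots,n\}$. The first $n$ random sets cut $M$ into the cells
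\begin{align*}
C_I^n=\bigl\{x\in M:\ \text{for all } i\leq n,\ x\in B_i
\text{ if and only if } i\in I\bigr\},\quad I\in\mathcal{P}_n.
\end{align*}
Fix a function $g$ from the finite subsets of $\N$ to $\N$, and finite index
sets $\I_I^n\subset\N$ for $n\in\N_0$ and $I\in\mathcal{P}_n$. (The superscript
$n$ is suppressed in \cite{SSP17}.) The field under study is
\begin{align}\label{eq:field}
Z(x)=\sum_{I\in\mathcal{P}_N}\Biggl(\sum_{j\in\I_I^N}U_{g(I),j}\Biggr)
\1_{x\in C_I^N},\quad x\in M.
\end{align}
The overlap assumption asks for functions $f_n:\N_0^2\to\N_0$ with
\begin{align}\label{eq:overlap}
|\I_I^n\cap\I_J^n|=f_n\bigl(|I\cap J|,|I\bigtriangleup J|\bigr),
\quad n\in\N_0,\ I,J\in\mathcal{P}_n,
\end{align}
where $I\bigtriangleup J$ is the symmetric difference. Taking $J=I$ shows that
$|\I_I^n|=f_n(|I|,0)$.

Put $p_x=P(x\in B)$ and $p_{xy}=P(x,y\in B)$. By
$V_{xy,N}=(V^1_{xy,N},\dots,V^4_{xy,N})$ we mean a vector which, given $N$, is
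multinomial: it has the law of the outcome counts in $N$ independent trials
whose four outcomes have the probabilities
\begin{align}\label{eq:probs}
p_{xy},\qquad p_x-p_{xy},\qquad p_y-p_{xy},\qquad 1-p_x-p_y+p_{xy}.
\end{align}
Expectations may take the values $\pm\infty$, and $0\cdot\infty=0$. An
expression is called \emph{defined} if it does not involve $\infty-\infty$,
either explicitly or within an expectation.

\begin{theorem}[Schwab, Schlather, and Potthoff]\label{thm:main}
Let $Z$ be the field \eqref{eq:field}, assume \eqref{eq:overlap}, and let
$x,y\in M$. Then each of the formulae
\begin{align}
\E Z(x)&=\E U\,\E f_N\bigl(V^1_{xx,N},0\bigr),\label{eq:mean}\\
\E Z(x)Z(y)&=\V U\,\E f_N\bigl(V^1_{xy,N},V^2_{xy,N}+V^3_{xy,N}\bigr)
-G_{xy}\V U\notag\\
&\quad+(\E U)^2\,\E\Bigl[f_N\bigl(V^1_{xy,N}+V^2_{xy,N},0\bigr)
f_N\bigl(V^1_{xy,N}+V^3_{xy,N},0\bigr)\Bigr]\label{eq:mixed}
\end{align}
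holds whenever its two sides are defined. Here
\begin{align*}
G_{xy}=\sum_{n\in\N_0}P(N=n)
\sum_{\substack{I,J\in\mathcal{P}_n\\ g(I)\neq g(J)}}
P(x\in C_I^n,y\in C_J^n)\,f_n\bigl(|I\cap J|,|I\bigtriangleup J|\bigr).
\end{align*}
\end{theorem}

\begin{proof}
The cell containing $x$ has the label $I_x=\{i\leq N:x\in B_i\}$, so
\begin{align*}
Z(x)=\sum_{s\in S_x}U_s\qquad\text{with}\qquad
S_x=\{g(I_x)\}\times\I_{I_x}^N.
\end{align*}
The pair of finite sets $(S_x,S_y)$ takes countably many values and is
independent of $(U_s)$. Conditioning on it and summing $\E U_s=\E U$ and
$\E U_sU_t=\V U\,\1_{s=t}+(\E U)^2$ over $s\in S_x$ and $t\in S_y$, we obtain
\begin{equation}\label{eq:key}
\begin{aligned}
\E Z(x)&=\E U\,\E|S_x|,\\
\E Z(x)Z(y)&=\V U\,\E|S_x\cap S_y|+(\E U)^2\,\E\bigl[|S_x||S_y|\bigr],
\end{aligned}
\end{equation}
each as soon as its left-hand side is defined.

Each of $B_1,\dots,B_N$ contains both points, only $x$, only $y$, or neither.
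Given $N$, these are independent trials with the probabilities
\eqref{eq:probs}. We may therefore take for $V_{xy,N}$ the vector
\begin{align*}
V=\bigl(|I_x\cap I_y|,\ |I_x\setminus I_y|,\ |I_y\setminus I_x|,\
N-|I_x\cup I_y|\bigr).
\end{align*}
Then \eqref{eq:overlap} gives, for every realization,
\begin{gather*}
|S_x|=f_N(V^1+V^2,0),\qquad |S_y|=f_N(V^1+V^3,0),\\
|S_x\cap S_y|=f_N(V^1,V^2+V^3)-f_N(V^1,V^2+V^3)\,\1_{g(I_x)\neq g(I_y)}.
\end{gather*}
The subtracted term has expectation $G_{xy}$, since
$P(N=n)P(x\in C_I^n,y\in C_J^n)$ is the probability that
$(N,I_x,I_y)=(n,I,J)$. Substitution in \eqref{eq:key} yields \eqref{eq:mixed},
and also \eqref{eq:mean}, because $V^2=0$ for $y=x$.
\end{proof}

That the formulae be defined is a tacit requirement in \cite{SSP17}. It is not
automatic: if $B=M$, $\I_I^n=I$, $U$ is standard normal, and
$\E\sqrt{N}=\infty$, then $Z(x)$ is symmetric and not integrable, so it has no
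mean. The requirement is met whenever $Z(x)$ and $Z(y)$ are square integrable.
Indeed, \eqref{eq:key} always applies with $y=x$ and reads
\begin{align}\label{eq:square}
\E Z(x)^2=\V U\,\E|S_x|+(\E U)^2\,\E|S_x|^2.
\end{align}
As $G_{xy}\leq\E|\I_{I_x}^N\cap\I_{I_y}^N|\leq\E|S_x|$, the only term
subtracted in \eqref{eq:mixed} is at most $\E Z(x)^2$.

\section{Explicit Formulae for the Submodels}\label{sec:sub}

The four submodels of \cite{SSP17} come from the following choices, for which
\eqref{eq:overlap} holds with $f_n(i,j)=1$ or $f_n(i,j)=i$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Field & $\I_I^n$ & $g(I)$ & Correlation function\\
\hline
simple mosaic & $\{1\}$ & injective & $\rho_M$\\
dead leaves & $\{1\}$ & $1+\max(I\cup\{0\})$ & $\rho_{DL}$\\
random token & $I$ & $1$ & $\rho_{RT}$\\
mixture & $I$ & injective & $\rho_{MRT}$\\
\hline
\end{tabular}
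\end{center}
The dead leaves labels are shifted by one, so that $g$ takes values in $\N$.
Say that a set \emph{separates} $x$ and $y$ if it contains exactly one of them.
The set $B$ separates the two points with probability $q=p_x+p_y-2p_{xy}$ and
meets $\{x,y\}$ with probability $r=p_{xy}+q$. Write $\psi_N(t)=\E t^N$.

\begin{corollary}[{\cite[Corollary~1]{SSP17}}]
Suppose that $\V U>0$ and $p_x,p_y>0$. Then
\begin{align*}
\rho_M(x,y)=\psi_N(1-q),\qquad
\rho_{DL}(x,y)=\frac{p_{xy}+q\,\psi_N(1-r)}{r}.
\end{align*}
If moreover $\E N^2<\infty$, then with $a=\E U^2\,\E N$ and
$b=(\E U)^2(\V N-\E N)$,
\begin{align*}
\rho_{RT}(x,y)&=\frac{ap_{xy}+bp_xp_y}{\sqrt{(a+bp_x)(a+bp_y)p_xp_y}},\\
\rho_{MRT}(x,y)&=\rho_{RT}(x,y)+
\frac{p_{xy}\bigl(\psi_N'(1-q)-\E N\bigr)\V U}
{\sqrt{(a+bp_x)(a+bp_y)p_xp_y}}.
\end{align*}
\end{corollary}

\begin{proof}
We have $|S_x|=1$ for the first two fields and $|S_x|=|I_x|\leq N$ for the
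other two. Hence the fields are square integrable by \eqref{eq:square}, and
\eqref{eq:key} becomes
\begin{align}\label{eq:cov}
\Cov\bigl(Z(x),Z(y)\bigr)=\V U\,\E|S_x\cap S_y|
+(\E U)^2\Cov\bigl(|S_x|,|S_y|\bigr).
\end{align}
In particular $\V Z(x)\geq\V U\,\E|S_x|>0$, and likewise at $y$.

For the first two fields, \eqref{eq:cov} shows that the correlation is
$P(S_x=S_y)$. In the simple mosaic, $S_x=S_y$ means that none of
$B_1,\dots,B_N$ separates the points, which has probability $\psi_N(1-q)$. In
the dead leaves model, $S_x\neq S_y$ means that one of these sets meets
$\{x,y\}$ and that the last such set separates the points. Summing over the
position $k$ of that set, we find
\begin{align*}
P(S_x\neq S_y)=\E\sum_{k=1}^N q(1-r)^{N-k}
=\frac{q}{r}\bigl(1-\psi_N(1-r)\bigr),
\end{align*}
which gives $\rho_{DL}$.

For the other two fields $|S_x|=\sum_{i\leq N}\1_{x\in B_i}$. Thus
$\E|S_x|=p_x\E N$ and
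$\E[|S_x||S_y|]=p_{xy}\E N+p_xp_y\E[N(N-1)]$, so that
\begin{align*}
\Cov\bigl(|S_x|,|S_y|\bigr)=p_{xy}\E N+p_xp_y(\V N-\E N).
\end{align*}
In the token field, $|S_x\cap S_y|$ counts the $i\leq N$ with $x,y\in B_i$. Its
mean is $p_{xy}\E N$, and \eqref{eq:cov} equals $ap_{xy}+bp_xp_y$, which gives
$\rho_{RT}$. In the mixture field, such an $i$ is counted precisely when none
of the other $N-1$ sets separates the points. The mean is now
\begin{align*}
\sum_{n\geq1}P(N=n)\,np_{xy}(1-q)^{n-1}=p_{xy}\psi_N'(1-q).
\end{align*}
The covariance therefore differs from that of the token field by
$p_{xy}(\psi_N'(1-q)-\E N)\V U$. This difference vanishes for $y=x$, so the two
fields have the same variances, and $\rho_{MRT}$ follows.
\end{proof}

Looking at the last set that meets $\{x,y\}$ is the classical argument behind
Matheron's formula for the stationary dead leaves model (see
\cite[Section~3.2]{GR03}). Here it replaces the recurrence relation solved in
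\cite{SSP17}.

\end{document}
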